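# Length Generalization in Transformers without an Idealized Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Length generalization guarantees for deep transformers with learned position embeddings rely on an idealized learner, which minimizes a special regularizer over finite-precision models that are translation-invariant by assumption. We prove a guarantee that applies to every bounded model that fits the data. Positions and symbols are named by identifiers with freely learned embeddings, and short training inputs appear under all order-preserving renamings. We show that every real-weight transformer of bounded depth, head count and norm that fits these inputs with a margin is exactly correct on long inputs, provided they use a set of identifiers determined by its weights. The training length does not depend on the width, the vocabulary or the test length. When the MLPs have bounded Frobenius norm, a single finite training set suffices, after an explicit transformation of the weights, for all lengths. A fixed-precision version needs no margin and covers every periodic and local Limit Transformer. We also prove that the choice of test identifiers cannot be left to chance, and that training with random offsets admits no such guarantee.

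## 1 Introduction

A transformer that solves short instances of a task may or may not solve long ones. Zhou et al. (2024) conjectured that success is governed by the existence of a simple program for the task. Huang et al. (2025) turned this into a theorem for learned absolute position embeddings: an idealized learner eventually generalizes on every task computed by a periodic and local *Limit Transformer*. Sarrof et al. (2026) extended the theorem to growing vocabularies.

The difficulty in both settings is that the number of learned embeddings grows with the test inputs. Both papers resolve it through assumptions on the learner:

1. It searches only over models that already treat all positions alike.
2. It penalizes interactions between distant positions.
3. Its weights have finite precision.
4. It finds an almost global minimum of its regularizer.

Ordinary training enforces no such symmetry, penalty or minimality. Huang et al. leave open how invariance could arise from training, and how to obtain guarantees for more realistic learners.

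We remove all four assumptions by changing how identifiers are assigned. Training inputs receive arbitrary increasing identifiers, as in randomized positional encodings (Ruoss et al., 2023), instead of a shifted interval. The trained model can be highly asymmetric. By Ramsey's theorem, however, it treats some large set of identifiers almost alike. We prove that on such a set it has learned the task exactly.

**Theorem 1 (Informal Version of Theorem 6).** *Fix a task, a depth, a head count, a norm bound and a margin. There is a training length $N_0$ such that every transformer within these bounds that fits the inputs of length at most $N_0$ is correct at all lengths on a subset of its identifiers. The subset is as large as desired if the embedding table is large enough. If the MLPs have bounded Frobenius norm, a table of polynomial size suffices. Moreover, a model trained with a table of constant size can then be extended, without further data, to any number of identifiers.*

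Nothing is assumed about how the fit was found. With suitable identifiers, the theorem covers induction heads, copying with repetitions, and addition. Its fixed-precision version covers the whole class of Huang et al. (Section 4).

The new protocol is not an artifact of the proof (Section 5). A bounded model can fit all short inputs and fail on almost every choice of test identifiers. Under random offsets, one bit per position lets a single fixed network solve uncountably many tasks, and no learner can generalize on all of them.

## 2 Model of Transformers

**Identifiers.** Fix a finite alphabet $\Sigma$, a finite label set $\Gamma$ and an integer $k\ge1$. A *token* $(\sigma,u_1,\dots,u_k)$ consists of a letter $\sigma\in\Sigma$ and $k$ fields. Each field is blank or holds an *identifier* in $\mathbb N$, which may name a position, a variable or a vocabulary item.

An input $x$ is a finite token sequence. It is *over* $S$ if its identifier set $\mathrm{ids}(x)$ is contained in $S$. A *copy* of $x$ is its image under a strictly increasing renaming of $\mathrm{ids}(x)$.

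**Definition 2 (Task).** A task is a partial function $f$ on inputs, with $f(x)\in\Gamma\cup\mathrm{ids}(x)$, whose domain is closed under copies and which commutes with increasing renamings. We write $X(S,m)$ for the inputs in its domain that are over $S$ and have length at most $m$. We write $X(S)$ when the length is unrestricted.

**Parameterization.** A transformer of width $d$ with identifiers $[n]$ consists of:

- letter embeddings $E_\sigma$;
- an embedding $p_{\nu,u}$ for each field $\nu$ and each $u\in[n]$, with blanks embedded as zero;
- unembeddings $U_\gamma$ for $\gamma\in\Gamma\cup[n]$;
- matrices $W_{l,h}=K_{l,h}^TQ_{l,h}$ and $V_{l,h}$ for layers $l\le L$ and heads $h\le H$;
- position-wise maps $F_l:\mathbb R^d\to\mathbb R^d$.

**Computation of Activations and Outputs.** For $j\le i\le|x|$, set

$$y_i^{0}=E_{\sigma_i}+\sum_\nu p_{\nu,u_{i,\nu}},\qquad \lambda_{ij}^{l,h}=\langle y_j^{l-1},W_{l,h}\,y_i^{l-1}\rangle,$$

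$$y_i^{l}=F_l\Big(y_i^{l-1}+\sum_h V_{l,h}\sum_{j\le i}\alpha_{ij}^{l,h}\,y_j^{l-1}\Big).$$

The probability vector $(\alpha_{ij}^{l,h})_j$ is computed from the logits $(\lambda_{ij}^{l,h})_j$ by an arbitrary fixed *attention rule*, which may depend on $l,h,i$ and $|x|$. This includes hard attention, sliding windows and fixed additive biases. It also includes the softmax of Huang et al., which scales logits by $\log|x|$, with or without rounding.

The score of a label $\gamma\in\Gamma\cup\mathrm{ids}(x)$ is $\langle U_\gamma,y_{|x|}^L\rangle$. The transformer is *correct* on $x$ if $f(x)$ has strictly the largest score.

The *architecture* consists of $\Sigma,\Gamma,k,L,H$ and the attention rule. It does not include $d$ or $n$.

## 3 Theoretical Framework

### 3.1 Norms and Margin

**Definition 3 (Bounded Transformers).** Let $R\ge1$. A transformer is *$R$-bounded* if:

- all embeddings and unembeddings have norm at most $R$;
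- all $W_{l,h}$ and $V_{l,h}$ have spectral norm at most $R$;
- each $F_l$ is $R$-Lipschitz, with $\|F_l(0)\|\le R$.

It has *Frobenius-bounded MLPs* if, in addition,

$$F_l(y)=y+B_l\,\psi(A_ly+b_l),\qquad \|A_l\|_F,\ \|B_l\|_F,\ \|b_l\|\le R, \tag{1}$$

where $\psi$ is a coordinatewise 1-Lipschitz activation with $\psi(0)=0$.

Neither condition restricts ranks or the number of hidden units. Our margin is a version of the all-layer margin of Wei & Ma (2020).

**Definition 4 (Margin).** A *$\delta$-run* is a forward pass in which an arbitrary error of norm at most $\delta$ is added to each logit, to each activation $y_i^l$ with $l\ge1$, and to each score. A transformer *fits* a set of inputs *with margin $\delta$* if every $\delta$-run on each of them is correct.

### 3.2 Extending a Trained Transformer

The next operation creates new identifiers from old ones. It keeps the part that the old embeddings share and gives each new identifier its own copy of the remainder.

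**Definition 5 (Extension).** Let $S$ be a set of identifiers of $T$, let $v\in S$, and let $\xi_1,\dots,\xi_N\in\mathbb R^q$ be unit vectors. Write $\bar p_\nu$ for the mean of $p_{\nu,u}$ over $u\in S$. The *extension* of $T$ acts on $\mathbb R^d\oplus(\mathbb R^d\otimes\mathbb R^q)$. It has identifiers $[N]$, with embeddings

$$p^*_{\nu,u}=\big(\bar p_\nu,\ (p_{\nu,v}-\bar p_\nu)\otimes\xi_u\big).$$

The unembeddings of identifiers are formed in the same way. All other vectors are padded with zeros. Each $W$ becomes $W\oplus(W\otimes I)$, each $V$ becomes $V\oplus(V\otimes I)$, and each $F_l$ becomes $F_l\oplus\mathrm{id}$.

### 3.3 Main Result: Every Fit Contains a Solution

**Theorem 6 (Length Generalization for Every Fit).** *Fix an architecture, $R\ge1$, $\delta>0$ and a task $f$. There is an $N_0$ for which the following hold.*

1. *For every $N\ge kN_0$ there is an $n$ such that every $R$-bounded transformer $T$ that fits $X([n],N_0)$ with margin $\delta$ is correct on all of $X(S)$ for some $S\subseteq[n]$ of size $N$. The set $S$ is chosen from $T$ without using labels.*
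2. *For Frobenius-bounded MLPs, $n=CN^\kappa$ suffices, where $C$ and $\kappa$ depend only on the architecture, $R$ and $\delta$.*
3. *For Frobenius-bounded MLPs, there is a single $n_0$ with the following property. If an $R$-bounded $T$ of width $d$ fits $X([n_0],N_0)$ with margin $\delta$, then for every $N\ge2$ it has an extension of width $O(d\log N)$ that is correct on all of $X([N])$. The extension is chosen without using labels.*

The proof is in Appendix B. An activation can depend on arbitrarily many tokens, but it is close to the value of an expression that involves boundedly many. Rounding the inner products between such expressions gives a finite description of the model. Ramsey's theorem provides a set of identifiers on which this description ignores renaming.

Two models with the same description need not behave alike, since attention can amplify small differences at large lengths. The key step is that each model's exact computation is nevertheless a $\delta$-run of the other. So if *any* model with a given description ever errs, one input of bounded length prevents *all* models with that description from fitting with a margin.

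In part 3 the training set is finite and independent of the test length. A sample of constant size from any fixed distribution with full support contains it with high probability. In part 2 the training set has size polynomial in $N$.

Exact counting has no constant margin in the usual constructions, so we also treat the numerical model of Huang et al. Call a transformer *$(R,p)$-discrete* if:

- its embeddings and attention matrices obey the bounds of Definition 3;
- its MLPs have the form and norms in (1), with each unit ReLU or Heaviside;
- all its parameters are multiples of $2^{-p}$.

**Theorem 7 (Fixed Precision, No Margin).** *Fix an architecture, $R$, $p$ and a task. There are $N_0,C,\kappa$ such that the following holds for $N\ge kN_0$ and $n\ge CN^\kappa$. Every $(R,p)$-discrete transformer that is correct on $X([n],N_0)$ is correct on all of $X(S)$, for a set $S$ of $N$ identifiers chosen from its weights. This remains true if correctness means exact agreement with prescribed scores, invariant under copies, at every position.*

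The proof is in Appendix C.

## 4 Which Tasks Are Covered?

The theorems have content for a task when it can be fitted with bounds independent of the table size and the input length. We give two families of such tasks. Proofs are in Appendix D.

### 4.1 Retrieval, Copying and Addition

Here inputs have length at least two and begin with a token SOS whose fields are blank. Attention is softmax with logits scaled by $\ln|x|$.

**Definition 8 (Lookup Programs).** A lookup program builds Boolean predicates of a position from letter tests, Boolean operations, and lookups

$$P(i):=\exists j\,\big[1<j\le i\ \wedge\ P'(j)\ \wedge\ \chi(i,j)\big].$$

Here $\chi$ is a conjunction of tests $g(u_{j,\nu})=g(u_{i,\nu'})$ and their negations. Each $g$ is a map on identifiers, usually the identity, and equality fails on blanks. The program has one predicate per label in $\Gamma$. Its answer is the unique label whose predicate holds at the last position.

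**Proposition 9.** *For every lookup program there are an architecture, $R$ and $\delta$ such that, for every $n$, an $R$-bounded transformer with Frobenius-bounded MLPs computes the program with margin $\delta$ at all lengths. The architecture, $R$ and $\delta$ do not depend on the maps $g$.*

To copy an arbitrary string, give each source letter the same identifier as the position that must predict it. One lookup per letter solves the task.

For binary addition, produce the sum from its least significant digit and give each column an identifier. The position predicting digit $s$ holds the sum digit $c_{s-1}$ and the identifiers of columns $s$ and $s-1$. It looks up the operand digits of both columns. The carry into column $s$ is the majority of $a_{s-1}$, $b_{s-1}$ and $a_{s-1}\oplus b_{s-1}\oplus c_{s-1}$.

These formats are versions of index hints and position coupling (Zhou et al., 2024; Cho et al., 2024) with arbitrary identifiers in place of consecutive ones. Similarly, if each position carries its own identifier and its predecessor's, two successive lookups form an induction head. It reports which letters have previously followed the current one.

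### 4.2 Limit Transformers and C-RASP

A periodic and local Limit Transformer is a fixed-precision transformer with two features. Its position embeddings have some period $\Delta$. Its logits receive biases $\phi_{l,h}(i-j)$ that vanish when $i-j$ exceeds some $\tau$.

The *chained encoding* of a string of length $m$ uses increasing identifiers $u_{1-\tau},\dots,u_m$. Position $i$ receives the letter $(\sigma_i,\ i\bmod\Delta)$ and the fields $(u_i,u_{i-1},\dots,u_{i-\tau})$.

**Proposition 10.** *Under the chained encoding, every periodic and local Limit Transformer is simulated exactly by $(R,p)$-discrete transformers, with $R$ and $p$ independent of the table size.*

Theorem 7 therefore applies to every task covered by the guarantee of Huang et al., including all of C-RASP[periodic, local]. Once the test identifiers are selected, the sum of the field embeddings at position $i$ is an ordinary absolute position embedding. By Appendix C, the inner products of these embeddings that enter the computation are translation-invariant, and constant beyond distance $\tau$. Thus invariance and locality are obtained here as conclusions.

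## 5 What Cannot Be Removed?

### 5.1 Test Identifiers Must Be Selected

**Theorem 11.** *For every integer $c\ge2$ there are an architecture, $R$, $\delta$ and a constant task such that the following hold for every training length $m$. All transformers below are $R$-bounded, have Frobenius-bounded MLPs, and fit all inputs of length at most $m$ with margin $\delta$.*

1. *For all large $N$, some transformer with $\Omega(N^c)$ identifiers makes an error on $X(S)$ for every set $S$ of $N$ identifiers. The implied constant depends on $c$ and $m$.*
2. *For every $\eta>0$ there is a length at which transformers with arbitrarily large tables err with probability at least $1-\eta$ over uniformly random distinct identifiers.*

Hence the polynomial in Theorem 6(2) is necessary, and no single exponent works for all architectures and norm bounds. The proof is in Appendix E.1.

### 5.2 Random Offsets Do Not Suffice

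Under *offset training*, position $i$ has identifier $o+i$, and all offsets $o$ that fit into the context are used. A string function is *solved with offsets* within given bounds if, for every context size, some transformer within those bounds computes it at all lengths and offsets that fit.

**Theorem 12.**

1. *Fix an architecture, a domain, and either $(R,\delta)$ or $(R,p)$. Only finitely many tasks can be fitted on $X([n],m)$ for all $n$ and $m$.*
2. *With offsets, continuum many functions are solved by $(R,p)$-discrete transformers that differ only in one bit per position. Continuum many are also solved with a fixed margin by $R$-bounded transformers with Frobenius-bounded MLPs.*
3. *Let $\mathcal R\ge0$ be a regularizer that is bounded on the one-bit family and does not increase when the context is truncated. Let $\eta>0$. There is a function $f$, computed by a fixed-precision transformer without position embeddings, with the following property for infinitely many $n$. Among the transformers of context size $n$ that match $f$ up to length $n/2$ at all offsets, one minimizes $\mathcal R$ to within $\eta$ and errs at length $n$.*

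The proof is in Appendix E.2.

Part 2 defeats every deterministic learner. If a learner eventually extrapolates $f$ by even one token, then iterating it recovers $f$ from finitely many examples. It can therefore succeed on only countably many functions.

Part 3 applies to the regularizer of Huang et al. once their invariance constraint is dropped, with a fixed tolerance in place of their $1/n$. If $\mathcal R$ takes finitely many values below each bound, a small enough $\eta$ makes the failing model an exact minimizer.

## 6 Discussion

**Length Generalization of Transformers.** The closest work is that of Huang et al. (2025) and Sarrof et al. (2026). From the former we take the description of a model by inner products and the elimination of finitely many candidates, an idea that goes back to Gold (1967). Both papers obtain finiteness by restricting the learner. We find it inside an arbitrary fitted model. Our training protocol differs from theirs, and Theorem 12 shows that theirs would not do.

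Izzo et al. (2026) give explicit training lengths for one- and two-layer Limit Transformers, including real weights at depth two. Henry et al. (2026) give explicit length and sample bounds for deep fixed-precision models of given width, over a fixed alphabet and without learned position embeddings. Those bounds are quantitative where ours are not, but they do not cover growing embedding tables. Boix-Adserà et al. (2024) prove generalization to new symbols on template tasks in a kernel regime.

**Origins of the Techniques.** Yao (1981) and Naor & Stockmeyer (1995) used Ramsey's theorem to make algorithms depend only on the order of identifiers. Our approximation by bounded expressions uses Maurey's sampling argument (Pisier, 1981). Lemma 15 is a Euclidean analogue of the sunflower lemma of Erdős & Rado (1960), in the spirit of the polynomial Ramsey bounds of Malliaris & Shelah (2014). Finite-cover arguments also appear in work on size generalization of graph networks (Nerem et al., 2026).

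**Limitations.** We do not prove that an optimizer reaches a bounded fit. The threshold $N_0$ is not effective, and for C-RASP no computable bound exists (Yang et al., 2026). The table in Theorem 6(1) has hypergraph Ramsey size, and the other constants are large. Rotary encodings fall outside our model. We have not tested the selection or the extension experimentally.

## 7 Conclusion

For learned embeddings, a length generalization guarantee does not require built-in invariance or a simplest fit. When short inputs are presented under arbitrary identifiers, bounded norms and a margin already force a correct algorithm to be present in the trained weights. Selecting identifiers exposes it, and for Frobenius-bounded MLPs an explicit extension carries it to every length.

## References

- Boix-Adserà, Saremi, Abbe, Bengio, Littwin, Susskind (2024). When can transformers reason with abstract symbols? ICLR.
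- Cho, Cha, Awasthi, Bhojanapalli, Gupta, Yun (2024). Position coupling: improving length generalization of arithmetic transformers using task structure. NeurIPS.
- Erdős, Rado (1960). Intersection theorems for systems of sets. J. London Math. Soc.
- Gold (1967). Language identification in the limit. Information and Control.
- Henry, Rizvi-Martel, Hahn (2026). Quantitative generalization bounds for multi-layer transformers. arXiv:2610.35715.
- Huang, Yang, Bhattamishra, Sarrof, Krebs, Zhou, Nakkiran, Hahn (2025). A formal framework for understanding length generalization in transformers. ICLR; arXiv:2410.02140.
- Izzo, Nichani, Lee (2026). Quantitative bounds for length generalization in transformers. arXiv:2510.27015.
- Malliaris, Shelah (2014). Regularity lemmas for stable graphs. Trans. AMS.
- Naor, Stockmeyer (1995). What can be computed locally? SIAM J. Comput.
- Nerem, Black, Vasileiou, Morris, Wang (2026). The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
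- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle.
- Ruoss et al. (2023). Randomized positional encodings boost length generalization of transformers. ACL.
- Sarrof, Du, Stein, Koller, Thiébaux, Hahn (2026). On the ability of transformers to verify plans. ICML; arXiv:2603.19954.
- Wei, Ma (2020). Improved sample complexities for deep neural networks and robust classification via an all-layer margin. ICLR.
- Yang, Bergsträßer, Zetzsche, Chiang, Lin (2026). Length generalization bounds for transformers. arXiv:2603.02238.
- Yao (1981). Should tables be sorted? J. ACM.
- Zhou et al. (2024). What algorithms can transformers learn? A study in length generalization. ICLR.

## A FAQ

**(1)** *Why not cover the parameter space by finitely many small balls?*

Its dimension grows with both $d$ and $n$, so the number of balls is unbounded. Also, nearby weights need not give nearby outputs uniformly in the length. Lemma 13 deals with both problems and uses no continuity of the attention rule.

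**(2)** *Must every fitting model have bounded norm?*

No. The theorem applies to each fit according to its own norm and margin. Larger norms or smaller margins may require a larger $N_0$.

## B Proof of Theorem 6

In B.1 and B.2, all transformers are $R$-bounded and share the architecture.

### B.1 Transferring a Computation between Models

Fix an integer $t$ and $\varepsilon>0$, to be chosen in Lemma 13.

A *term of level $0$* is a token, and its value $[\tau]$ in $T$ is its input embedding. A *term of level $l$* consists of terms $\tau_0$ and $\tau_{h,s}$ ($h\le H$, $s\le t$) of level $l-1$. Its value is

$$[\tau]=F_l\Big([\tau_0]+\sum_hV_{l,h}\,\frac1t\sum_{s=1}^t[\tau_{h,s}]\Big).$$

Put $\rho_0=(k+1)R$, $\rho_l=R+R(1+HR)\rho_{l-1}$ and $\rho=\rho_L$. All term values and all exact activations have norm at most $\rho$.

An *observable* is a formal expression of one of the forms

$$\langle[\tau],[\tau']\rangle,\qquad\langle[\tau],W_{l,h}[\tau']\rangle,\qquad\langle U_\gamma,[\tau'']\rangle,$$

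where $\tau,\tau'$ have level $l-1$ and $\tau''$ has level $L$. It mentions at most $r=2k(1+Ht)^L+1$ identifiers, and its value has magnitude at most $R\rho^2$. Its *shape* is its class under increasing renamings. There are finitely many shapes.

A *type* $\theta$ assigns to each shape a multiple of $\varepsilon$ of magnitude at most $R\rho^2+\varepsilon$. There are finitely many types. A pair $(T,S)$ *matches* $\theta$ if the value in $T$ of every observable over $S$ is within $3\varepsilon$ of the number assigned to its shape.

**Lemma 13 (Transfer).** *There are $t$ and $\varepsilon$, depending only on $k,L,H,R,\delta$, with the following property. Let $(T,S)$ and $(T',S')$ match a common type. Let $x'$ be over $S'$, and let $x$ be a copy of it over $S$. Then some $\delta$-run of $T$ on $x$ has exactly the scores of $T'$ on $x'$, with labels renamed accordingly.*

*Proof.* Identify the identifiers of $x$ with those of $x'$. Corresponding observables differ by at most $6\varepsilon$. Let $y_i^l$, $\lambda_{ij}^{l,h}$ and $\alpha_{ij}^{l,h}$ come from the exact run of $T'$. Write $[\tau]'$ for term values in $T'$.

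*Step 1: approximate the run of $T'$ by terms.* Let $\tau_i^0$ be the $i$-th token, and suppose that the terms $\tau_j^{l-1}$ are defined. For each $i$ and $h$, draw $j_1,\dots,j_t$ independently from $(\alpha_{ij}^{l,h})_j$. The vector

$$D'_{i,h}=\sum_j\alpha_{ij}^{l,h}[\tau_j^{l-1}]'-\frac1t\sum_s[\tau_{j_s}^{l-1}]'$$

has expected squared norm at most $\rho^2/t$. Fix a draw that meets this bound. Form $\tau_i^l$ from $\tau_i^{l-1}$ and the terms drawn for the $H$ heads.

Let $e_l=\max_i\|y_i^l-[\tau_i^l]'\|$. Then $e_0=0$ and

$$e_l\le R(1+HR)\,e_{l-1}+HR^2\rho/\sqrt t .$$

Hence $e_l\le C_1/\sqrt t$ for all $l$, where $C_1$ depends only on $k,L,H,R$.

*Step 2: use the same terms in $T$.* Define a run of $T$ whose activations are $[\tau_i^l]$ and whose logits and scores are those of $T'$. Its attention weights are then exactly $\alpha_{ij}^{l,h}$, whatever the attention rule. We bound the errors that this run requires.

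- The error in a logit is
$$\big|\lambda_{ij}^{l,h}-\langle[\tau_j^{l-1}],W_{l,h}[\tau_i^{l-1}]\rangle\big|\le2R\rho\,e_{l-1}+6\varepsilon .$$
- The error in a score is at most $Re_L+6\varepsilon$.
- Let $D_{i,h}$ be the linear combination defining $D'_{i,h}$, evaluated in $T$. Its coefficients have absolute sum at most $2$. Expanding both squared norms into observables gives $\|D_{i,h}\|^2\le\|D'_{i,h}\|^2+24\varepsilon$. The error in an activation is therefore at most $HR^2\sqrt{\rho^2/t+24\varepsilon}$.

For large $t$ and small $\varepsilon$, all three bounds are at most $\delta$. ∎

### B.2 Short Witnesses

**Lemma 14.** *There is $N_0\ge r$ with the following property. Suppose that $(T,S)$ and $(T^*,S^*)$ match a common type, that $|S|\ge kN_0$, and that $T$ fits $X(S,N_0)$ with margin $\delta$. Then $T^*$ is correct on $X(S^*)$.*

*Proof.* Call a type *bad* if it is matched by some $(T',S')$ such that $T'$ errs on some $x'\in X(S')$. Choose one such witness for each bad type. Let $N_0\ge r$ bound the lengths of these finitely many inputs.

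Suppose that $T^*$ errs on $X(S^*)$. Then the common type is bad. Its witness $x'$ has at most $kN_0$ identifiers, so it has a copy $x\in X(S,N_0)$. By Lemma 13, some $\delta$-run of $T$ on $x$ reproduces the wrong scores of $T'$. This contradicts the margin. ∎

*Proof of Theorem 6(1).* For $s\le r$, color each $s$-element subset of $[n]$ as follows. List, by shape, the observables that mention exactly that subset, and round their values down to multiples of $\varepsilon$. The number of colors does not depend on $T$ or $n$.

Apply the finite Ramsey theorem for $s=1,\dots,r$. For large $n$, this gives a set $S$ of size $N$ on which all $r$ colorings are constant. Then $(T,S)$ matches a type. Apply Lemma 14 with $(T^*,S^*)=(T,S)$. ∎

### B.3 Sunflowers in Euclidean Space

Suppose that for each $u\in\{0,1,\dots,n\}$ we are given a list $z_u=(z_{u,1},\dots,z_{u,D})$ of vectors of norm at most $\varrho$. Call $S\subseteq[n]$ *$\eta$-regular* if, for all indices $a,b$, each of

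$$\langle z_{0,a},z_{u,b}\rangle,\qquad\langle z_{u,a},z_{u,b}\rangle,\qquad\langle z_{u,a},z_{v,b}\rangle$$

varies by at most $\eta$ as $(u,v)$ ranges over the ordered pairs of distinct elements of $S$.

**Lemma 15.** *There are $C$ and $\kappa$, depending only on $D,\varrho,\eta$, such that an $\eta$-regular set of size $N$ exists whenever $n\ge CN^\kappa$.*

*Proof.* By pigeonholing, pass to a set $Z$ containing a constant fraction of $[n]$ on which the first two kinds of inner product vary by at most $\eta$. We maintain a subspace $Y$, initially zero. Let $\Pi$ be the projection onto $Y$ and $\Pi^\perp=I-\Pi$. Repeat the following round.

Pigeonhole within $Z$ so that $\|\Pi z_{u,a}-\Pi z_{v,a}\|\le\eta/(4\varrho)$ for all $u,v\in Z$ and all $a$. This loses a factor depending only on $D,\varrho,\eta$ and $\dim Y$. Then join distinct $u,v\in Z$ by an edge if

$$|\langle\Pi^\perp z_{u,a},\Pi^\perp z_{v,b}\rangle|>\eta/4\quad\text{for some }a,b.$$

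Assume that $|Z|\ge2N$. There are two cases.

- *All degrees are below $|Z|/(2N)$.* Greedy selection gives an independent set of size $N$. On this set, the $Y$-part of $\langle z_{u,a},z_{v,b}\rangle$ varies by at most $\eta/2$, and so does the $Y^\perp$-part. The set is $\eta$-regular, and we stop.
- *Some $v$ has at least $|Z|/(2N)$ neighbors.* Replace $Z$ by these neighbors and add the vectors of $z_v$ to $Y$. Every surviving $u$ has some $\Pi^\perp z_{u,a}$ with a component of length more than $\eta/(4\varrho)$ along a newly added direction. So $\sum_a\|\Pi^\perp z_{u,a}\|^2$ drops by more than $\eta^2/(16\varrho^2)$.

This sum starts at no more than $D\varrho^2$. The second case therefore occurs at most $J=\lceil16D\varrho^4/\eta^2\rceil$ times, and $\dim Y\le DJ$ throughout. Each round loses a factor $O(N)$. Thus $n\ge CN^{J+1}$ ensures $|Z|\ge2N$ in every round. ∎

### B.4 Frobenius-Bounded MLPs

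The extension of an $R$-bounded transformer is $3R$-bounded. From here on, we use Lemmas 13 and 14 with $3R$ in place of $R$. This fixes $t,\varepsilon,r$ and $N_0$.

**Reduction to inner products.** Truncate $A_l$ and $B_l$ to their $M$ largest singular values. By the Frobenius bound, each changes by at most $R/\sqrt M$ in spectral norm. So $F_l(y)$ changes by at most $R^2(2\|y\|+1)/\sqrt M$. By induction on the level, every term value changes by $O(M^{-1/2})$, uniformly in $T$. Fix $M$ so that every observable changes by at most $\varepsilon/4$.

The truncated map has the form

$$y\mapsto y+\sum_{s=1}^Mg_{l,s}\big(\langle a_{l,1},y\rangle,\dots,\langle a_{l,M},y\rangle\big)\,c_{l,s}.$$

Here the $a_{l,s}$ are right singular vectors of $A_l$ and the $c_{l,s}$ are left singular vectors of $B_l$, padded with zeros if there are fewer than $M$. The map $g_l$ is $R^2$-Lipschitz, with $\|g_l(0)\|\le R^2$.

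An *atom* is an expression $Pw$, where $P$ is a product of at most $L$ value matrices, possibly empty, and $w$ is one of the vectors $E_\sigma$, $c_{l,s}$, $p_{\nu,u}$. Form the following lists, in a fixed order.

- The list $z_u$ contains $U_u$, the atoms built from the $p_{\nu,u}$, and their images under every $W_{l,h}$.
- The list $z_0$ contains the remaining atoms, their images under every $W_{l,h}$, the $a_{l,s}$, and the $U_\gamma$ with $\gamma\in\Gamma$.

After padding to equal length, these lists have lengths and norms bounded independently of $d$ and $n$.

By induction on the level, a truncated term value is a linear combination of atoms. Its coefficients are obtained from the inner products $\langle a_{l,s},\text{atom}\rangle$ by boundedly many sums, products and applications of the $g_l$. All intermediate quantities are bounded. This proves:

> **(∗)** Every observable is within $\varepsilon/4$ of a function of the inner products among $z_0$ and the lists of its identifiers. The function depends only on the shape and on the maps $g_l$. It is Lipschitz in the maximum norm, with a constant $\Lambda$ independent of $T$.

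An extension of $T$ has the same $g_l$, with $a_{l,s}$ and $c_{l,s}$ padded by zeros. So (∗) holds for it with the same functions.

*Proof of Theorem 6(2).* Take $\eta\le\varepsilon/(2\Lambda)$, and let $S$ be an $\eta$-regular set of size $N$ from Lemma 15. By (∗), observables over $S$ of equal shape differ by at most $\varepsilon$. Rounding one value per shape gives a type $\theta$ such that every observable over $S$ is within $2\varepsilon$ of its assigned number. Apply Lemma 14. ∎

*Proof of Theorem 6(3).* Take $S$ and $\theta$ as in the previous proof, where $\eta$ and $|S|\ge kN_0$ are constants fixed below. This determines $n_0$. Choose unit vectors $\xi_1,\dots,\xi_N$ with $|\langle\xi_u,\xi_{u'}\rangle|\le\eta$ for $u\ne u'$. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $q=O(\eta^{-2}\log N)$.

Let $T^*$ be the extension, and let $\bar z_a$ be the mean of $z_{u,a}$ over $u\in S$. By linearity, the lists of $T^*$ are

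$$z^*_{0,a}=(z_{0,a},0),\qquad z^*_{u,a}=\big(\bar z_a,\ (z_{v,a}-\bar z_a)\otimes\xi_u\big).$$

Fix $v'\in S\setminus\{v\}$. Put $G_{ab}=\langle z_{v,a},z_{v,b}\rangle$ and $G'_{ab}=\langle z_{v,a},z_{v',b}\rangle$. Write $\approx$ for equality up to $O(\eta+1/|S|)$.

By regularity, each of $\langle\bar z_a,\bar z_b\rangle$, $\langle z_{v,a},\bar z_b\rangle$ and $\langle\bar z_a,z_{v,b}\rangle$ is $\approx G'_{ab}$. Hence $\langle z_{v,a}-\bar z_a,\,z_{v,b}-\bar z_b\rangle\approx G_{ab}-G'_{ab}$. For $u\ne u'$ it follows that

$$\langle z^*_{u,a},z^*_{u,b}\rangle\approx G_{ab},\qquad\langle z^*_{u,a},z^*_{u',b}\rangle\approx G'_{ab},\qquad\langle z^*_{0,a},z^*_{u,b}\rangle\approx\langle z_{0,a},z_{v,b}\rangle .$$

Inner products within $z_0$ are unchanged. Choose $\eta$ and $|S|$, independently of $T$ and $N$, so that all corresponding inner products of $T^*$ over $[N]$ and of $T$ over $S$ differ by at most $\varepsilon/(2\Lambda)$.

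Since $|S|\ge r$, every observable over $[N]$ has a copy over $S$. By (∗), their values in $T^*$ and $T$ differ by at most $\varepsilon$. So $(T^*,[N])$ matches $\theta$, and Lemma 14 shows that $T^*$ is correct on $X([N])$. ∎

## C Proof of Theorem 7

A nonzero column of $B_l$ has norm at least $2^{-p}$, so there are at most $4^pR^2$ such columns. Delete all other hidden units. Define atoms and lists as in B.4, now taking the $a_{l,s}$ to be the rows of $A_l$ and the $c_{l,s}$ to be the columns of $B_l$.

All inner products among the lists are bounded multiples of $2^{-2p(L+2)}$. Apply Lemma 15 with $\eta$ smaller than this spacing. On the resulting set $S$, the three kinds of inner product in the definition of regularity are exactly constant.

The *signature* of $(T,S)$ records these constants, the inner products within $z_0$, and the biases and activation functions of the remaining units. There are finitely many signatures.

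Suppose that $(T,S)$ and $(T',S')$ have the same signature, and run them on inputs that are copies of each other. We claim that corresponding activations are linear combinations of corresponding atoms with identical coefficients. This holds at layer $0$. If it holds at layer $l-1$, the logits agree by bilinearity, and so the attention weights agree. The MLP preactivations then agree by linearity, and so the hidden units agree. This proves the claim at layer $l$. Consequently all scores agree, at every position.

Call a signature bad if some pair with that signature errs on an input over its set. Choose one witness for each bad signature, and let $N_0$ bound their lengths. If $(T,S)$ had a bad signature and $|S|\ge kN_0$, then $T$ would err on a copy of the witness in $X(S,N_0)$. So its signature is not bad, and $T$ is correct on $X(S)$. ∎

## D Constructions

*Proof of Proposition 9.* For each field and each map $g$, embed $u$ by the one-hot code of $g(u)$ in a separate block. Reserve further coordinates for the constant $1$, the SOS indicator, each predicate, and one scratch value per lookup. Predicates are stored as $0$ at SOS. Each operation takes one layer.

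Consider a lookup with $c$ conjuncts, counting $P'$. Give each key $j>1$ a logit equal to $8$ times its number of satisfied conjuncts, and give SOS the logit $8c-4$. Write each inequality test as $1[j>1]$ minus the equality test. The logits then come from a bilinear form whose spectral norm does not depend on $n$ or the maps $g$.

If a witness exists, it leads SOS by $4$. Otherwise SOS leads every other key by at least $4$. When each logit is perturbed by at most $1/2$, the weight $w$ on SOS therefore satisfies

$$w\le|x|^{-3}\le\tfrac18\ \text{ with a witness},\qquad w\ge1-|x|^{-2}\ge\tfrac34\ \text{ without one}.$$

The head writes $w$ to its scratch coordinate. The MLP computes $\mathrm{ReLU}(2-4w)-\mathrm{ReLU}(1-4w)$, which is the exact truth value even if $w$ is off by $1/8$. Boolean operations use the same kind of saturating pair. The MLPs touch boundedly many coordinates, so their Frobenius norms are bounded.

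Take $\delta$ small. By induction on the layers, in any $\delta$-run the activations outside the scratch coordinates stay within $L\delta$ of their intended values. Logits and scratch values then have errors $O(L\delta)$, which is within the tolerances above. Using the label predicates as scores gives margin $\delta$. ∎

*Proof of Proposition 10.* Embed the letter $(\sigma,c)$ as the sum of the Limit Transformer's embedding of $\sigma$ and its position embedding for the residue $c$. Embed the fields $0,\dots,\tau$ by one-hot codes in new blocks, which all value matrices and MLPs ignore.

For each $s\le\tau$, add to $W_{l,h}$ the block $\phi_{l,h}(s)I$ that pairs field $0$ of the key with field $s$ of the query. These blocks contribute

$$\sum_s\phi_{l,h}(s)\,1[u_j=u_{i-s}]=\phi_{l,h}(i-j)$$

to the logit. They raise the spectral norm by at most $\sum_s|\phi_{l,h}(s)|$. All other computations are unchanged. ∎

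## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 11

The domain consists of the inputs

$$\mathrm{SOS}\ (a,u_1)\cdots(a,u_s)\ (b,u_1)\cdots(b,u_s)$$

with $s\ge1$ and distinct $u_i$. The correct label is always $0$.

Given maps $h_1,\dots,h_{2c}:[n]\to[K]$, call a nonempty set $Z$ *closed* if, for every $u\in Z$ and every $i$, some other $v\in Z$ has $h_i(v)=h_i(u)$. A lookup program can answer $1$ exactly when $\{u_1,\dots,u_s\}$ is closed. Each $b$-position makes $2c$ lookups among the $a$-positions, and a last lookup checks that no $b$-position failed. Proposition 9 realizes this program with bounds depending only on $c$.

*Part 1.* Let $K=\lfloor(N-1)/(2c)\rfloor$ and $n=\lfloor K^c/(3m^{2c})\rfloor$, and choose the maps uniformly at random.

On a closed set of size $s\le m$, each $h_i$ is constant on the blocks of some partition into at most $s/2$ blocks. There are at most $m^s$ such partitions, and for each this has probability at most $K^{-s/2}$. The expected number of closed sets of size at most $m$ is thus at most

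$$\sum_{s\ge1}\big(n\,m^{2c}K^{-c}\big)^s\le\tfrac12 .$$

Fix maps with no such set. The transformer then fits all inputs of length at most $m$.

Now start from any $N$ identifiers. Repeatedly delete one that shares some value $h_i(u)$ with no other remaining identifier. Each deletion permanently removes from use one of the $2cK<N$ pairs $(i,\text{value})$. The process therefore ends with a nonempty closed set, on which the transformer errs.

*Part 2.* Take a closed set $Z$ from part 1. Form a new table by duplicating the embedding of each element of $Z$ equally often. The transformer answers $1$ exactly when the originals of the identifiers in its input form a closed set. So it still fits all inputs of length at most $m$.

A uniformly random set of $s$ identifiers contains a duplicate of every element of $Z$ with probability at least $1-|Z|(1-1/|Z|)^s$. In that event the transformer errs. The bound tends to $1$ with $s$ and does not depend on the table size. ∎

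### E.2 Proof of Theorem 12

**Part 1.** Let $f$ be such a task. By the Ramsey argument in B.2, some type is matched by pairs $(T,S)$ that fit $f$ on $X(S,m)$ with margin $\delta$, with $|S|$ and $m$ arbitrarily large. By Lemma 13, two tasks that share such a type agree on every input. So there are at most as many tasks as types. In the discrete case, use signatures.

**Part 2, fixed precision.** Let $\mathcal A$ be the set of irrationals in $(0,1)$ whose partial quotients all lie in $\{1,2\}$. It has the cardinality of the continuum. For $\beta\in\mathcal A$ and integers $a$ and $Q\ge1$,

$$|\beta-a/Q|>1/(4Q^2). \tag{2}$$

Indeed, a convergent with denominator $q_s$ is at distance more than $1/(q_s(q_s+q_{s+1}))\ge1/(4q_s^2)$ from $\beta$. By Legendre's criterion, any other fraction is at distance at least $1/(2Q^2)$.

Consider strings consisting of SOS followed by letters from $\{a,b,c,e\}$, and put $Q=1+\#a+\#b$. Define

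$$f_\beta(x)=1\iff\#a=\#c,\quad|x|\ge4Q^2,\quad\text{and}\quad\#a/Q<\beta .$$

These functions are pairwise distinct, since a rational lies between any two values of $\beta$.

Give absolute position $j$ the single bit $\omega_j=\lfloor(j+1)\beta\rfloor-\lfloor j\beta\rfloor$. The sum of these bits over a window telescopes. So at every offset, their mean $\bar\omega$ over the input satisfies $|\bar\omega-\beta|<1/|x|$. When $|x|\ge4Q^2$, (2) shows that $\#a/Q<\beta$ if and only if $\#a/Q<\bar\omega$.

Use the attention rule of Huang et al., which rounds exponentials to fixed precision. A sufficiently negative constant logit then gives weight exactly zero.

- A uniform head computes $\#a/|x|$, $\#c/|x|$, $Q/|x|$ and $\bar\omega$.
- A head restricted to SOS, $a$ and $b$ computes $1/Q$ and $\#a/Q$.

The length condition is equivalent to $1/Q\ge4Q/|x|$. Heaviside units test the three conditions, and a second layer takes their conjunction. Only the bits $\omega_j$ depend on $\beta$.

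**Part 2, margin.** For $J\subseteq\mathbb N$, accept an input of length at least two if $|x|-1=3^j$ for some $j\in J$. For context size $n$, consider the Riesz product

$$\prod_{j\in J,\ j\le n}\big(1+\cos3^j\vartheta\big).$$

By uniqueness of balanced ternary expansions, its Fourier coefficients are $1$ at $0$, are $1/2$ at the frequencies $\pm3^j$ of its factors, and lie in $[0,1/4]$ elsewhere. The product is nonnegative, so its Toeplitz matrices are positive semidefinite. There are therefore unit vectors $p_1,\dots,p_n$ such that $\langle p_i,p_j\rangle$ is the coefficient at $i-j$.

Use the logit $32\langle p_i,p_j\rangle$, plus $20$ when the key is SOS. At the last position, the key at that position has logit $32$, and the other keys apart from SOS have at most $16$. The logit of SOS is $36$ on accepted inputs and at most $28$ otherwise. The gap is at least $4$ in both cases, so the construction of Proposition 9 applies.

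**Part 3.** Let $\mathcal A_0\subset\mathcal A$ consist of the numbers with eventually periodic expansions. They are quadratic irrationals, and none of them is isolated in $\mathcal A_0$.

We first check that $f_\beta$ needs no position embeddings when $\beta\in\mathcal A_0$. Put $z=\#a/Q$. If $\#a=\#c$, a head restricted to SOS, $a$, $b$ and $c$ computes $z/(1+z)$. Let $Az^2+Bz+C$ be an integer quadratic with root $\beta$. Then

$$\frac{Az^2+Bz+C}{1+z}=Az+C+(B-A-C)\frac z{1+z}.$$

A Heaviside unit finds the sign of this expression. Together with a comparison of $z$ to a rational between the two roots, the sign decides whether $z<\beta$.

Let $c_n(\beta)$ be the infimum of $\mathcal R$ over the transformers of context size $n$ that match $f_\beta$ up to length $n/2$ at all offsets. It is nondecreasing in $n$ by truncation, and uniformly bounded by part 2. Let $c^*$ be its supremum over all $n$ and all $\beta\in\mathcal A_0$. Choose $\beta\in\mathcal A_0$ and $n_1\ge2$ such that $c_n(\beta)>c^*-\eta$ for all $n\ge n_1$.

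Take $\beta'\in\mathcal A_0\setminus\{\beta\}$, and let $n$ be the least length at which $f_\beta$ and $f_{\beta'}$ differ. Since $\beta$ is irrational, $n\to\infty$ as $\beta'\to\beta$. For $n\ge n_1$,

$$c_{2n}(\beta')\le c^*<c_n(\beta)+\eta .$$

So some transformer of context size $2n$ matches $f_{\beta'}$ up to length $n$ and has regularizer below $c_n(\beta)+\eta$. Truncate its context to $n$. The result matches $f_\beta$ up to length $n-1\ge n/2$, minimizes $\mathcal R$ to within $\eta$, and errs at length $n$. ∎
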